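# On the error of data-based rectangular histograms in high dimensions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We show that the partitions of $\mathbb R^d$ into at most $k$ axis-parallel rectangles, whether or not they come from a tree, divide $n$ points in at most $(k^{14}nd)^{k-1}$ ways. Hence, for i.i.d. observations from any distribution, the random part of the mean absolute error of a data-based histogram with $k$ rectangular cells (empty cells included) is at most a universal constant times $\sqrt{k\log(kd)/n}$. The usual bound grows like $\sqrt d$. The new order is exact when $d$ is at least a fixed power of $k$ and $k\log d\le n$. We also find the leading constant when $\log k=o(\log d)$ and $k\log d=o(n)$.

AMS 2020 Subject classification: Primary 62G07; Secondary 60E15, 05A16, 68Q32

Key Words: histogram, data-based partition, high dimension, rectangular partition

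---

This paper asks how much a histogram pays for the dimension when its rectangular cells are chosen after looking at the data. We show that the dimension enters only through its logarithm, whatever rule selects the cells.

Let $X_1,\ldots,X_n$ be i.i.d. vectors in $\mathbb R^d$ with law $\mu$. A *rectangle* is a product of $d$ nonempty intervals, bounded or not, with or without their endpoints. For $k\ge2$, let $\Pi(k,d)$ be the set of partitions of $\mathbb R^d$ into at most $k$ rectangles. For $\pi=\{\Delta_i\}\in\Pi(k,d)$, let $N_i$ be the number of observations in $\Delta_i$, and put $p_i=\mu(\Delta_i)$.

Suppose $\mu$ has a density $f$ with respect to a $\sigma$-finite measure $\lambda$, for example Lebesgue measure on $[0,1]^d$. A partition $\pi_n\in\Pi(k,d)$, chosen measurably from the data, gives the histogram $f_n$ and its population version $g_n$:

$$f_n(x)=\frac{N_i}{n\lambda(\Delta_i)},\qquad g_n(x)=\frac{p_i}{\lambda(\Delta_i)}\qquad\text{if }x\in\Delta_i\text{ and }0<\lambda(\Delta_i)<\infty. \tag{1}$$

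Both are zero on the other cells. The error of $f_n$ is at most the bias $\int|g_n-f|\,d\lambda$ plus the random part $\int|f_n-g_n|\,d\lambda$.

The most familiar rectangular partitions are the trees of Breiman, Friedman, Olshen and Stone [3], obtained by repeatedly splitting one cell in two. A tree with $k$ cells is described by $k-1$ splits, so such trees divide $n$ points in at most $(Cnd)^{k-1}$ ways. For this reason they can be fitted to data with very many coordinates.

General rectangular partitions have no such description. Already in $\mathbb R^3$, refining one into a tree can require of the order of $k^{4/3}$ cells (Hershberger, Suri and Tóth [10]). When the dimension grows, the loss can exceed every power of $k$; see Corollary 3.

Chen and Rubin [5] studied the consistency of (1). On the line they used the inequality $E\sup_\pi\sum|N_i-np_i|\le C\sqrt{nk}$ and allowed $o(n)$ cells. For $d>1$ they used a different argument, which allows $O(n^{1/2})$ cells. Chen, Davis and Rubin [4] obtained the order $\sqrt{nk}$ for uniform samples in a fixed dimension and rectangles of bounded aspect ratio.

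Chen and Zhao [6] and Lugosi and Nobel [12] obtained consistency with $o(n/\log n)$ cells in a fixed dimension. Diakonikolas, Li and Schmidt [8] gave fast algorithms whose sample size is nearly optimal when $d$ is fixed. The standard combinatorial bound describes each cell by its $2d$ endpoints. It gives $(n+1)^{2kd}$ divisions of the sample, and a random part of order $\sqrt{kd/n}$ up to a logarithm. We know of no earlier bound for general rectangular partitions that is both nearly linear in $k$ and logarithmic in $d$.

Our results concern the quantity¹

$$Z=Z(n,k,d)=\sup_{\pi\in\Pi(k,d)}\ \sum_i|N_i-np_i|. \tag{2}$$

For every choice of $\pi_n$,

$$\int|f_n-g_n|\,d\lambda\le Z/n. \tag{3}$$

Logarithms are natural. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

¹ The endpoints of the cells give a Borel parametrization of $\Pi(k,d)$, so the suprema considered here are universally measurable.

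**Theorem 1:**

Let $k\ge2$.

(A) For every $n$, every $d$ and every distribution $\mu$ on $\mathbb R^d$,

$$EZ\le\sqrt{2(k-1)\,n\log d}+C\sqrt{nk\log k}. \tag{4}$$

(B) If $d\ge2$ and $\mu$ is uniform on $[0,1]^d$, then

$$EZ\ge c\,\min\{n,\ \sqrt{nk\log d}\}. \tag{5}$$

(C) If $\mu$ is uniform on $[0,1]^d$, and $n,k,d$ vary so that $\log k/\log d\to0$ and $k\log d/n\to0$, then

$$\frac{EZ}{\sqrt{2(k-1)\,n\log d}}\longrightarrow1. \tag{6}$$

The lower bounds in (B) and (C) are attained by trees. Thus, in the range of (C), a search over all rectangular partitions overfits no more, to first order, than a search over trees.

If $d\ge k^a$ for a fixed $a>0$ and $n\ge k\log d$, then (4) and (5) agree up to a factor depending only on $a$. For smaller $d$ they differ by a factor of order $\sqrt{\log k/\log d}$, and we do not close this gap. In particular, we claim no improvement when $d$ is fixed.

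Part (A) comes from the following count.

**Theorem 2:**

For $k\ge2$ and any $x_1,\ldots,x_n\in\mathbb R^d$, the members of $\Pi(k,d)$ induce at most

$$(k^{14}nd)^{k-1} \tag{7}$$

different partitions of the index set $\{1,\ldots,n\}$.

It is essential that the cells cover the space. Take $k$ hyperplanes perpendicular to the first axis, and place in each a copy of the unit vectors $e_2,\ldots,e_d$. Unions of $k$ disjoint rectangles pick out every subset of these $k(d-1)$ points. So empty cells must be counted in $k$.

The idea behind (7) is to sweep a hyperplane along one axis. Since there are no gaps or overlaps, the cells that begin at a given position fill exactly the region left by the cells that have just ended. That region is already known, and we describe its subdivision recursively. We must also record where each new cell ends. We sweep in the direction for which the beginnings are more varied than the ends. The information spent on the ends is then matched by the reduction in the sizes of the subproblems, and the total cost telescopes.

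Two lemmas make this precise. They concern the grid $[q]^D$, where $[q]=\{1,\ldots,q\}$.

A *box* is a product of $D$ nonempty intervals of integers in $[q]$. When $D=0$, the grid is one point and is its only box. A *packing* is a nonempty set $G$ of pairwise disjoint boxes, and we write

$$F_G=\sum_{B\in G}1_B .$$

A *cut* is a pair $(j,t)$ with $1\le j\le D$ and $1\le t<q$. A function *jumps* at $(j,t)$ if it takes different values at two points whose $j$th coordinates are $t$ and $t+1$ and whose other coordinates agree. A packing *uses* a cut if the indicator of one of its boxes jumps there.

To sweep along coordinate $i$, write each $B\in G$ as $[l(B),u(B)]\times B^*$, where $B^*$ is a box in the other $D-1$ coordinates. Let $l_1<\cdots<l_r$ be the distinct values of $l(B)$, and put

$$G_a=\{B\in G:l(B)=l_a\},\qquad m_a=|G_a|,\qquad G_a^*=\{B^*:B\in G_a\}. \tag{8}$$

The boxes of $G_a$ are disjoint, and all their $i$th sides contain $l_a$. Hence $G_a^*$ is a packing with $m_a$ boxes.

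Let $F_G(t,\cdot)$ be the section of $F_G$ at $x_i=t$, with $F_G(0,\cdot)=0$. Comparing two consecutive sections gives

$$F_{G_a^*}=F_G(l_a,\cdot)-F_G(l_a-1,\cdot)+\sum_{\substack{B\in G_1\cup\cdots\cup G_{a-1}\\ u(B)=l_a-1}}1_{B^*}. \tag{9}$$

If $G$ has at least two boxes, their sides are not all equal in some coordinate $i$. After reversing that axis if necessary, we then have $r\ge2$.

**Lemma 1:**

A packing $G$ with $m$ boxes uses at most $m-1$ cuts at which $F_G$ does not jump.

For $q=2$ and $F_G\equiv1$, this is a special case of Tarsi's lemma on minimal unsatisfiable formulas; see Aharoni and Linial [1].

Proof:

We use induction on $m$. The case $m=1$ is immediate. For $m\ge2$, choose a sweep with $r\ge2$.

Let $H_0=\{(i,l_a-1):2\le a\le r\}$. For $1\le a\le r$, let $H_a$ be the set of cuts used by $G_a^*$ at which $F_{G_a^*}$ does not jump. By induction, $H=H_0\cup H_1\cup\cdots\cup H_r$ has at most

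$$(r-1)+\sum_a(m_a-1)=m-1$$

elements. Let $\gamma$ be a cut used by $G$ at which $F_G$ does not jump. We show that $\gamma\in H$.

Suppose first that $\gamma$ is in a coordinate other than $i$. Let $a$ be the first index for which $G_a^*$ uses $\gamma$. No term on the right of (9) jumps at $\gamma$. Hence $F_{G_a^*}$ does not jump there, and $\gamma\in H_a$.

Now suppose $\gamma=(i,t)$. If no box began at $t+1$, some box would end at $t$, and

$$F_G(t,\cdot)-F_G(t+1,\cdot)=\sum_{u(B)=t}1_{B^*}\ne0,$$

which is a jump. So $t+1=l_a$ for some $a$. We cannot have $a=1$, since $F_G(l_1-1,\cdot)=0\ne F_G(l_1,\cdot)$. Therefore $\gamma\in H_0$. q.e.d.

Lemma 1 limits the number of cuts. It still leaves each of the $k$ cells free to choose among them, which could give a count exponential in $k^2$. The next lemma removes this freedom.

**Lemma 2:**

Let $k\ge2$, $q\le k$, $D\le k$ and $1\le m\le k$. For every function $F$ on $[q]^D$, the number of packings $G$ with $m$ boxes and $F_G=F$ is at most

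$$m!\;k^{12(m-1)}. \tag{10}$$

Partitions of the binary cube have been counted in terms of its dimension by Alon, Balogh and Potapov [2]. Here we need a bound in terms of the number of cells.

Proof:

The *profile* of a sequence $v\in[q]^m$ is the list of its distinct values together with their multiplicities. If there are $r$ values, with multiplicities $m_1,\ldots,m_r$, give the sequence and its profile the weight

$$w=k^{2(r-1)}\,\frac{m!}{m_1!\cdots m_r!}. \tag{11}$$

The weight is unchanged by the reflection $t\mapsto q+1-t$. It equals 1 for a constant sequence and exceeds 1 otherwise.

There are at most $(qm)^r\le k^{2r}$ profiles with $r$ values. A profile with $r$ values and weight $w$ belongs to exactly $wk^{-2(r-1)}$ sequences. Consequently, for every $W>0$,

$$\#\{v\in[q]^m:w(v)\le W\}\le\sum_{r=1}^m k^{2r}\,Wk^{-2(r-1)}\le k^3W. \tag{12}$$

We prove (10) by induction on $m$, simultaneously for all $D\le k$ and all $F$. A single box is determined by its indicator, so (10) holds for $m=1$.

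Let $m\ge2$, and let $G$ be a packing to be counted. Choose a coordinate $i$ in which its sides are not all equal. Orient this axis so that the sequence of lower endpoints has at least the weight of the sequence of upper endpoints. One of these sequences is nonconstant, so the larger weight exceeds 1. Thus $r\ge2$ in (8).

List the boxes in increasing order of $l(B)$. Break ties by a fixed total order on the boxes $B^*$ of $[q]^{D-1}$. We specify $G$ by the following successive choices.

1. The coordinate $i$ and its orientation. There are at most $2k$ choices.

2. The profile $(l_a,m_a)_{a\le r}$ of the lower endpoints. For each $r\ge2$ there are at most $k^{2r}$ choices. Call its weight $w$.

3. The sequence of upper endpoints, in the order just fixed. Its weight is at most $w$, so by (12) there are at most $k^3w$ choices.

4. The packings $G_1^*,\ldots,G_r^*$, one after another.

Consider the last step. Once $G_1^*,\ldots,G_{a-1}^*$ have been chosen, steps 2 and 3 supply the $i$th sides of their boxes. Thus $G_1,\ldots,G_{a-1}$ are completely known, and (9) determines $F_{G_a^*}$. Since $m_a<m$, there are at most $m_a!\,k^{12(m_a-1)}$ choices for $G_a^*$.

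By (11), for a given profile, steps 3 and 4 together offer at most

$$k^3w\prod_{a=1}^r m_a!\,k^{12(m_a-1)}=m!\;k^{3+2(r-1)+12(m-r)}$$

choices. The number of packings is therefore at most

$$2k\sum_{r\ge2}k^{2r}\,m!\;k^{3+2(r-1)+12(m-r)}
=m!\;k^{12(m-1)}\cdot\frac{2k^6}{k^8-1}.$$

The last factor is less than 1 for $k\ge2$. q.e.d.

**Proof of Theorem 2:**

For each coordinate, take a set of $n$ real numbers containing all values of that coordinate among $x_1,\ldots,x_n$. Identify the product of these sets with $[n]^d$, preserving the order on each axis.

The nonempty traces of the cells of $\pi\in\Pi(k,d)$ on this grid form a packing $G$ with at most $k$ boxes and $F_G\equiv1$. This packing determines the partition of the indices.

By Lemma 1, $G$ uses at most $k-1$ of the $(n-1)d$ cuts. The set of cuts it uses can thus be chosen in at most

$$\big((n-1)d+1\big)^{k-1}\le(nd)^{k-1}$$

ways.

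Fix this set. Delete the coordinates in which it has no cut. In the other coordinates, merge consecutive values that it does not separate. The grid becomes a box $Q$ in $[k]^D$ for some $D\le k-1$, and $G$ becomes a packing whose indicators sum to $1_Q$. No information about $G$ is lost. By Lemma 2, the number of such packings is at most

$$\sum_{m=1}^k m!\;k^{12(m-1)}\le k\cdot k^{k-1}\cdot k^{12(k-1)}\le k^{14(k-1)}.$$

Multiplying the two bounds gives (7). q.e.d.

**Proof of Theorem 1:**

Write $N(A)$ for the number of observations in $A$. Since $\sum_i(N_i-np_i)=0$, every partition satisfies

$$\sum_i|N_i-np_i|=2\max_A|N(A)-n\mu(A)|, \tag{13}$$

where $A$ runs over the unions of its cells.

We use two standard inequalities. First, if a class $\mathcal A$ has Vapnik–Chervonenkis (VC) dimension at most $V$, where $V\ge1$, then

$$E\sup_{A\in\mathcal A}|N(A)-n\mu(A)|\le C\sqrt{nV}; \tag{14}$$

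see [7], Chapters 3 and 4. Second, suppose a function $T$ of the sample changes by at most 2 when one observation is changed. Then the method of bounded differences [13] gives

$$E\,e^{s(T-ET)}\le e^{ns^2/2}\qquad\text{for all real }s. \tag{15}$$

Steps (I), (II) and (III) prove (A), (B) and (C), respectively.

(I)

Call a coordinate *active* for $\pi$ if some cell has a side other than $\mathbb R$ in that coordinate. Choose a finite product grid that meets every cell and contains, for each such side, a coordinate value outside it. The packing induced on this grid uses a cut in every active coordinate. By Lemma 1, at most $k-1$ coordinates are active.

For each set $J$ of $\min(d,k-1)$ coordinates, let $Z_J$ be the supremum in (2) restricted to the partitions whose active coordinates lie in $J$. There are at most $d^{k-1}$ such sets, and $Z=\max_JZ_J$.

Apply Theorem 2 in dimension $|J|<k$. The unions of cells of these partitions have at most $2^k(k^{15}m)^{k-1}$ traces on any $m$ points. If they shatter $m$ points, then

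$$2^m\le2^k(k^{15}m)^{k-1},$$

and hence $m\le Ck\log k$. By (13) and (14),

$$EZ_J\le C\sqrt{nk\log k}. \tag{16}$$

Changing one observation changes $Z_J$ by at most 2. By (15) and Jensen's inequality, for $s>0$,

$$E\max_J(Z_J-EZ_J)\le\frac{(k-1)\log d}{s}+\frac{ns}{2}.$$

The infimum of the right side over $s$ is $\sqrt{2(k-1)n\log d}$. Together with (16), this proves (4).

(II)

Let $h=\min(\lfloor k/2\rfloor,n)$. Use the first coordinate to divide the space into $h$ slabs, each of probability $1/h$.

Consider a slab containing $m$ observations. For $2\le j\le d$, let $S_j$ be the number of them whose $j$th coordinate exceeds $1/2$, minus the number of the others. Given the first coordinates, the $S_j$ are independent sums of $m$ independent fair signs. The binomial estimate $P(S_j\ge t)\ge c\,e^{-Ct^2/m}$, valid for $0\le t\le m/2$, gives

$$E\Big(\max_{2\le j\le d}|S_j|\ \Big|\ m\Big)\ge c\min\{m,\sqrt{m\log d}\}.$$

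Split the slab at $1/2$ in a coordinate attaining the maximum. Its two halves have equal probability, so they contribute at least $\max_j|S_j|$ to the sum in (2).

The count $m$ is binomial with mean $n/h\ge1$. By the Paley–Zygmund inequality, $P(m\ge n/(2h))\ge1/8$. Summing over the slabs, we obtain

$$EZ\ge c\min\{n,\sqrt{nh\log d}\}.$$

Either $h=\lfloor k/2\rfloor$ or $h=n$, and in both cases (5) follows.

(III)

Under the assumptions of (C), the upper bound in (6) follows from (4). Also $d\to\infty$ and $EZ=o(n)$.

For the lower bound we peel thin slices from a rectangle, as in the bump-hunting procedure of Friedman and Fisher [9]. Put $h=k-1$ and $b=\lfloor d/h\rfloor$, so that $\log b\sim\log d$. Choose $h$ disjoint blocks of $b$ coordinates. Let

$$r_j=\frac1{h+j},\qquad v_j=\frac h{h+j}\qquad(0\le j\le h).$$

Starting from $B_0=\mathbb R^d$, define

$$B_j=B_{j-1}\cap\{x:x^{(i)}>r_j\}\qquad(1\le j\le h),$$

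where the coordinate $i$ is chosen in the $j$th block to minimize $M_j=N(B_j)$. Then $\mu(B_j)=v_j$ and $v_h=1/2$. The $h$ differences $B_{j-1}\setminus B_j$, together with $B_h$, form a member of $\Pi(k,d)$.

Let $R_j=M_{j-1}-M_j$. By (13) and the relation $v_j=(1-r_j)v_{j-1}$,

$$Z\ge n-2M_h=\sum_{j=1}^h\Big(\frac{M_{j-1}}{v_{j-1}}-\frac{M_j}{v_j}\Big)=\sum_{j=1}^h\frac{R_j-r_jM_{j-1}}{v_j}. \tag{17}$$

Condition on the coordinates of the observations in the first $j-1$ blocks. Then $R_j$ is the maximum of $b$ independent binomial variables with parameters $M_{j-1}$ and $r_j$. In particular, the $j$th term of the last sum in (17) has nonnegative conditional mean.

Fix $0<\eta<1$, and consider the event $M_{j-1}\ge(1-\eta)nv_{j-1}$. Since $|M_{j-1}-nv_{j-1}|\le Z$ and $v_{j-1}\ge1/2$, its probability is at least $1-2EZ/(\eta n)=1-o(1)$. On this event, the binomial variance satisfies

$$\sigma^2=M_{j-1}r_j(1-r_j)\ge(1-\eta)\,nv_j^2/h. \tag{18}$$

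Thus $\sigma^2/\log b\to\infty$, uniformly in $j$.

We use the moderate deviation estimate for the binomial law, which follows from Stirling's formula. If $t\to\infty$ and $t=o(\sigma)$, the probability of exceeding the mean by $t\sigma$ is $\exp\{-(1+o(1))t^2/2\}$.

Take $t=(1-\eta)\sqrt{2\log b}$. With conditional probability $1-o(1)$, at least one of the $b$ variables exceeds its mean by $t\sigma$. The negative part of $R_j-r_jM_{j-1}$ has conditional mean at most $\sigma$. By (18), the $j$th term of (17) therefore has expectation at least

$$(1-o(1))(1-\eta)^{3/2}\sqrt{2n\log b/h},$$

uniformly in $j$. Sum over the $h$ terms, and then let $\eta\to0$. This proves (6). q.e.d.

We first apply Theorem 1 to the consistency problem of [5], now allowing the dimension to grow with the sample size.

**Corollary 1:** Every histogram (1) with $\pi_n\in\Pi(k,d)$ satisfies

$$E\int|f_n-f|\,d\lambda\le E\int|g_n-f|\,d\lambda+C\sqrt{\frac{k\log(kd)}n}. \tag{19}$$

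Let $k$, $d$, $\lambda$ and $f$ depend on $n$. If the expected bias tends to zero and $k\log(kd)=o(n)$, then the mean absolute error tends to zero.

Conversely, suppose $k,d\ge2$ and $k\log d/n$ does not tend to zero. Then some data-based histogram with at most $k$ cells has zero bias and is inconsistent for the uniform density on $[0,1]^d$.

Proof: Inequality (19) follows from (3) and (4). For the converse, take $\lambda$ to be Lebesgue measure on the cube and use the partition of step (II). Its cells have positive measure, so $g_n=f$ and $\int|f_n-f|\,d\lambda=n^{-1}\sum|N_i-np_i|$. The lower bound of step (II) applies. q.e.d.

The cells can also be selected so that the bias is nearly as small as possible. Let $\mathcal H(k,d)$ be the set of $\lambda$-densities that are constant on the cells of some member of $\Pi(k,d)$. We assume this set is nonempty.

**Corollary 2:** There is a data-based histogram (1), with $\pi_n\in\Pi(k,d)$, such that for every density $f$,

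$$E\int|f_n-f|\,d\lambda\le6\inf_{g\in\mathcal H(k,d)}\int|g-f|\,d\lambda+C\sqrt{\frac{k\log(kd)}n}. \tag{20}$$

If $\lambda$ is Lebesgue measure on $[0,1]^d$ and $d\ge2$, every estimator has mean absolute error at least $c\min\{1,\sqrt{k\log d/n}\}$ for some $f\in\mathcal H(k,d)$.

Thus, for $d\ge k^a$ with $a>0$ fixed, the minimax rate over $\mathcal H(k,d)$ on the cube is $\min\{1,\sqrt{k\log d/n}\}$. We make no claim about the cost of computing the estimator.

Proof: Take a countable $L_1$-dense subset $\mathcal H_0$ of $\mathcal H(k,d)$, and fix a partition for each member. Let $\mathcal A$ consist of the sets $\{g>g'\}$ with $g,g'\in\mathcal H_0$.

The trace of such a set on $m$ points is determined by the two induced partitions and the ordering, with ties, of at most $2k$ heights. By Theorem 2 there are at most

$$(k^{14}md)^{2(k-1)}(2k)^{2k}$$

traces. Hence $\mathcal A$ has VC dimension at most $Ck\log(kd)$.

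The minimum distance estimator $\hat g\in\mathcal H_0$ of Yatracos [15] satisfies (see [7], Chapter 6)

$$\int|\hat g-f|\,d\lambda\le3\inf_{g\in\mathcal H_0}\int|g-f|\,d\lambda+\frac4n\sup_{A\in\mathcal A}|N(A)-n\mu(A)|+\frac3n .$$

Let $\pi_n$ be the partition of $\hat g$. The map $f\mapsto g_n$ in (1) is a contraction in $L_1(\lambda)$ and fixes $\hat g$. Therefore $\int|g_n-f|\,d\lambda\le2\int|\hat g-f|\,d\lambda$. Now (14) and (19) give (20).

For the lower bound, divide the cube into $h=\lfloor k/2\rfloor$ equal slabs along the first axis. On each slab choose a coordinate $j\in\{2,\ldots,d\}$ and a sign, and use the density

$$1\pm\varepsilon\,\mathrm{sign}(x^{(j)}-1/2),\qquad 0<\varepsilon\le1/2.$$

Each slab has $2(d-1)$ choices. Two different choices contribute at least $\varepsilon/h$ to the $L_1$ distance.

The Gilbert–Varshamov bound gives $M\ge\max(2,d^{ch})$ such densities, any two of which differ on at least $h/4$ slabs. They are at distance at least $\varepsilon/4$ from one another and from the uniform density. The Kullback–Leibler divergence of each sample law from the uniform sample law is at most $n\varepsilon^2$.

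Take $\varepsilon=c\min\{1,\sqrt{k\log d/n}\}$, with $c$ so small that $n\varepsilon^2\le(\log M)/10$. The multiple testing bound of [14], Theorem 2.5, then shows that every estimator has error at least $\varepsilon/8$, with probability bounded away from zero, at one of these densities or the uniform one. q.e.d.

The last corollary shows, for classification, that leaving the class of trees can bring a large gain. A *$k$-cell rule* assigns a label 0 or 1 to each cell of a member of $\Pi(k,d)$.

**Corollary 3:** For every distribution of $(X,Y)$ on $\mathbb R^d\times\{0,1\}$, a $k$-cell rule minimizing the error on $n$ i.i.d. observations has expected error within $C\sqrt{k\log(kd)/n}$ of the infimum over all $k$-cell rules.

For arbitrarily large $k$ there are distributions, with $d\le C(\log k)^2$, for which some $k$-cell rule has error zero, while every tree with error at most $1/4$ has at least $c\exp\{c(\log k)^{1.05}\}$ cells.

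Proof: By Theorem 2, the $k$-cell rules have VC dimension at most $Ck\log(kd)$, and so do the sets on which they err. The first assertion follows from (14).

For the second we use a theorem of Kothari, Racicot-Desloges and Santha [11]. There are Boolean functions $\phi_h$ of $4^h$ bits with two properties:

- The cube has a partition into subcubes, each fixing at most $3^h$ bits, on each of which $\phi_h$ is constant.
- Every randomized decision tree computing $\phi_h$ with error at most $1/3$ needs at least $c\,(3.2)^h$ queries.

By the minimax theorem, there is a random input $W$ on which every deterministic tree of depth less than $t=c\,(3.2)^h$ has error at least $1/3$. We convert this bound on depth into a bound on size by a standard random restriction.

Let $U$ be uniform on $\{0,1\}^{4^h}$ and independent of $W$. Put $X=(U,U\oplus W)$ and $Y=\phi_h(W)$, where $\oplus$ is addition modulo 2. Then $Y$ is constant on the cells of a partition of $\{0,1\}^{2\cdot4^h}$ into subcubes that each fix at most $2\cdot3^h$ bits. There are at most $k=4^{3^h}$ such cells. Thresholding every coordinate at $1/2$ gives a $k$-cell rule with error zero.

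Suppose a tree with $s$ cells has error at most $1/4$. Independently for each pair of corresponding coordinates of $X$, select one of the two at random and freeze it at a fair random value. Set the other so that their sum modulo 2 is the corresponding bit of $W$. This generates the correct law of $(X,Y)$, and it turns the tree into a tree that queries $W$.

A leaf whose path tests at least $t$ different pairs remains reachable with probability at most $(3/4)^t$. If $s(3/4)^t<1/5$, then with probability greater than $4/5$ no such leaf remains. By Markov's inequality, the restricted tree has error less than $1/3$ with probability at least $1/4$. Both events can therefore occur together, which contradicts the choice of $W$.

Hence $s\ge(4/3)^t/5$. Since $\log3.2/\log3>1.05$ and $d=2\cdot4^h\le C(\log k)^2$, the assertion follows. q.e.d.
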